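# SINGLE ALLOCATIONS FOR CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-subdifferential of a convex integral functional is a union of set-valued integrals, one for each allocation of $\varepsilon$ over the measure space. We ask how much of the union one allocation can capture. For finite convex integrands on $\mathbb R^n$ which are integrable at every point, we first find an allocation of mass at most $n\varepsilon$ whose integral, dilated by $2$ about one of its points, contains the whole $\varepsilon$-subdifferential. With mass $M\varepsilon$, $M\le n$, the best factor valid for all such integrands is exactly $2n/M$. Then we show that for fixed $n\ge2$ the best factor exceeds $1$ by an amount of exact order $M^{-n/(n-1)}$ as $M\to\infty$. For ridge integrands, mass $2n\varepsilon$ gives a covering by a translate with no dilation, and $2n$ is optimal. Finally we show that no such covering theorem holds in an infinite-dimensional Banach space.

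*2020 Mathematics Subject Classification.* Primary 49J53, 52A41; Secondary 28B20, 46E30.

*Key words and phrases.* Normal convex integrand, $\varepsilon$-subdifferential, Aumann integral, continuous infimal convolution, change of density.

## 1. Introduction

Expected costs in stochastic programming and aggregate costs in mathematical economics have the form $\Phi(x)=\int_\Omega\varphi(\omega,x)\,d\mu(\omega)$ with $\varphi(\omega,\cdot)$ convex. Under the usual finiteness hypotheses, $\partial\Phi(x)$ is the integral of the sets $\partial\varphi(\omega,x)$. The formula for the $\varepsilon$-subdifferential is less explicit:

$$\partial_\varepsilon\Phi(x)=\bigcup\Big\{K(e): e\ge0,\ \int_\Omega e\,d\mu\le\varepsilon\Big\},\qquad K(e)=\int_\Omega\partial_{e(\omega)}\varphi(\omega,x)\,d\mu(\omega).\tag{1}$$

It is due to Hiriart-Urruty [4] in $\mathbb R^n$. Papageorgiou [13] treated separable Banach spaces and derived parallel formulas for the $\varepsilon$-directional derivative and for the level sets of a continuous infimal convolution. Correa, Hantoute and Pérez-Aros [3] obtained versions free of qualification conditions. In all these formulas the allocation $e(\cdot)$ is chosen after the subgradient, or the direction, has been specified.

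Here we ask whether it can be chosen beforehand. In the economic setting of [13, Section 4], each agent is to receive a cost allowance before the aggregate demand is known. We look for one $e(\cdot)$ of mass at most $M\varepsilon$ and a point $c\in K(e)$ such that

$$\partial_\varepsilon\Phi(x)\subseteq c+\Lambda\,(K(e)-c).\tag{2}$$

By (1), such a set $K(e)$ lies in $\partial_{M\varepsilon}\Phi(x)$. Our main contribution is that, for finite convex integrands on $\mathbb R^n$ which are integrable at every point, (2) holds with $M=n$ and $\Lambda=2$. Neither constant can be lowered while the other is kept. No symmetry, smoothness or growth condition is involved.

We know of no earlier work on this question. Two classical devices give partial answers. In the symmetric case, averaging the allocations that belong to an Auerbach basis of $\partial_\varepsilon\Phi(x)$ gives $M=1$ and $\Lambda=n$. Adding the allocations that belong to the vertices of an inscribed polytope gives $\Lambda=2$, but for a ball this takes exponentially many vertices. The nearest theorems are the domination theorem of Pietsch [14] and the change of density of Lewis [10], which concern homogeneous functions. Lewis's weights have been extended to sums of powers of norms [5, 12], to Orlicz functions with a continuous derivative [8], and to ridge functions under approximate symmetry and two-sided growth conditions [6]. Those papers aim at sparsification and sampling, which we do not address. We borrow the pattern of Pietsch's separation argument and a classical trace inequality.

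In section 3 we prove (2) with $\Lambda=\max\{2n/M,\,1+n/M\}$ for every $M>0$ and apply it to the continuous infimal convolution. In section 4 we obtain $\Lambda=1+10^4nM^{-n/(n-1)}$ for $n\ge2$. In section 5 we remove the dilation for ridge integrands, at the price of a translation, and deduce a sharp domination theorem for finite-dimensional subspaces of Musielak–Orlicz spaces. Section 6 contains the lower bounds. They show that $2n/M$ is exact for $M\le n$, that the excess $n/M$ has the right order for $M\ge n$ polynomial in $n$, and that the exponent $n/(n-1)$ is exact. The precise value of the best factor for $M>n$ remains open.

## 2. Preliminaries

Throughout, $(\Omega,\Sigma,\mu)$ is a complete $\sigma$-finite measure space, $\int$ means integration over $\Omega$ with respect to $\mu$, and $(\cdot,\cdot)$ is the inner product of $\mathbb R^n$. Our standing hypothesis is the following.

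**(H)** $\varphi:\Omega\times\mathbb R^n\to\mathbb R$ is convex in its second variable, and $\varphi(\cdot,x)\in L^1(\Omega)$ for every $x$.

For a finite convex function $f$ on $\mathbb R^n$ and $r\ge0$, the set
$$\partial_rf(x)=\{y:(y,h)\le f(x+h)-f(x)+r\text{ for all }h\}$$
is nonempty, compact and convex. Its support function is
$$f'_r(x;h)=\inf_{t>0}\frac{f(x+th)-f(x)+r}{t}.$$

Let $\mathcal L(t)=\{e\in L^1(\Omega):e\ge0,\ \int e\le t\}$. Fix $x$. For $e\in\mathcal L(t)$ the multifunction $\omega\mapsto\partial_{e(\omega)}\varphi(\omega,x)$ is measurable and integrably bounded. Hence its Aumann integral $K(e)$, the set of integrals of its integrable selectors, is compact and convex, with support function $\int\varphi'_{e(\omega)}(\omega,x;h)$ (see [1] and [2, Chapter V]). We use (1) only in finite dimensions.

**Theorem 1** ([4]; see also [13, Theorem 3]). *If $\varphi$ satisfies* (H), *then $\partial_\varepsilon\Phi(x)=\bigcup_{e\in\mathcal L(\varepsilon)}K(e)$ for all $x\in\mathbb R^n$ and $\varepsilon\ge0$.*

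We also use the theorem of Komlós [7]: a bounded sequence in $L^1(\Omega)$ has a subsequence whose Cesàro means converge almost everywhere.

We call $\varphi$ *symmetric at $x$* if there is a measurable $a:\Omega\to\mathbb R^n$ such that $h\mapsto\varphi(\omega,x+h)-(a(\omega),h)$ is even for every $\omega$. Then $a(\omega)\in\partial\varphi(\omega,x)$, and all the sets $K(e)$ are symmetric about $\int a$.

Let $\Lambda_n(M)$ be the infimum of the numbers $\Lambda\ge1$ with the following property: for every measure space as above, every $\varphi$ satisfying (H), every $x$ and every $\varepsilon>0$, inclusion (2) holds for some $e\in\mathcal L(M\varepsilon)$ and $c\in K(e)$. Define $\Lambda_n^s(M)$ in the same way using only integrands symmetric at $x$. Thus $\Lambda_n^s(M)\le\Lambda_n(M)$.

All proofs use one normalization. Choose a measurable selector $a$ of $\partial\varphi(\cdot,x)$, taking the one above in the symmetric case. It is integrable. Replace $\varphi$ by
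$$\varepsilon^{-1}\big[\varphi(\omega,x+h)-\varphi(\omega,x)-(a(\omega),h)\big]$$
and $e$ by $e/\varepsilon$. All the sets in (1) and (2) undergo the same affine map $y\mapsto(y-\int a)/\varepsilon$. So we may assume
$$x=0,\qquad\varepsilon=1,\qquad\varphi\ge0,\qquad\varphi(\omega,0)=0,$$
with $\varphi(\omega,\cdot)$ even in the symmetric case. We then write
$$g(\omega,r,h)=\varphi'_r(\omega,0;h),\qquad p_e(h)=\int g(\omega,e(\omega),h),\qquad p(h)=\Phi'_1(0;h),$$
and often suppress $\omega$.

The function $g$ is nonnegative and sublinear in $h$. In $r\in[0,\infty)$ it is nondecreasing, concave and continuous. Moreover
$$g(r,h)\le\frac{\varphi(th)+r}{t}\quad(t>0),\qquad\qquad g(u,h)\ge\frac ur\,g(r,h)\quad(0\le u<r).\tag{3}$$
By Theorem 1 and the compactness of $\partial_1\Phi(0)$, for every $h$ there is $r(\cdot)\in\mathcal L(1)$ with $p(h)=p_r(h)$.

## 3. A single allocation for the $\varepsilon$-subdifferential

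We begin with three auxiliary results, stated for a normalized integrand. The first reduces the problem to an inequality for finitely many directions.

**Proposition 2.** *Let $M,\Lambda>0$ and $\eta\ge0$. Suppose that for all $h_1,\dots,h_m\in\mathbb R^n$, with $h_0=-(h_1+\dots+h_m)$,*
$$\sum_{i=1}^mp(h_i)\le\sup_{e\in\mathcal L(M)}\Big[\Lambda\sum_{i=1}^mp_e(h_i)+\eta\,p_e(h_0)\Big].\tag{4}$$
*Then there are $e\in\mathcal L(M)$ and $c\in K(e)$ with $\partial_1\Phi(0)+\eta c\subseteq\Lambda K(e)$. In the symmetric case one may take $c=0$.*

*Proof.* Since $p_e(h)$ is concave in $e$, the set $\mathcal A=\{(e,c):e\in\mathcal L(M),\ c\in K(e)\}$ is convex, and
$$f_h(e,c)=\Lambda p_e(h)-\eta(c,h)-p(h)$$
is concave on $\mathcal A$. We need a pair at which $f_h\ge0$ for all $h$.

Given $h_1,\dots,h_m$ and $\delta>0$, some pair satisfies $f_{h_i}>-\delta$ for all $i$. Otherwise the convex set
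$$\{s\in\mathbb R^m:\text{for some }(e,c)\in\mathcal A,\ s_i\le f_{h_i}(e,c)\text{ for all }i\}$$
would miss $(-\delta,\infty)^m$. Separation would give a probability vector $\nu$ with $\sum_i f_{\nu_ih_i}=\sum_i\nu_if_{h_i}\le-\delta$ on $\mathcal A$. Maximizing over $c\in K(e)$ would then contradict (4) for the vectors $\nu_ih_i$.

Now let $(h_i)_{i\ge1}$ be dense in $\mathbb R^n$, and choose $(e_k,c_k)\in\mathcal A$ with $f_{h_i}(e_k,c_k)>-1/k$ for $i\le k$. The points $c_k$ lie in the compact set $\partial_M\Phi(0)$. Pass to a subsequence and then to Cesàro means. By the theorem of Komlós and concavity, we may assume that $c_k\to c$, that $e_k\to e$ almost everywhere, and that $\liminf_kf_{h_i}(e_k,c_k)\ge0$ for every $i$. Fatou's lemma gives $e\in\mathcal L(M)$.

Apply Fatou's lemma again, to the functions $(\varphi(th)+e_k)/t-g(e_k,h)$, which are nonnegative by (3). This gives $\limsup_kp_{e_k}(h)\le p_e(h)+M/t$ for every $t>0$. Therefore
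$$\limsup_kp_{e_k}(h)\le p_e(h)\qquad\text{for all }h.$$
It follows that $c\in K(e)$ and $f_{h_i}(e,c)\ge0$ for all $i$. By continuity, $f_h(e,c)\ge0$ for all $h$, which is the required inclusion.

In the symmetric case the inclusion also holds with $-c$ in place of $c$, and hence, by convexity, with $0$. $\square$

With $\eta=\Lambda-1$, the conclusion of Proposition 2 is exactly (2).

When verifying (4), we fix $h_1,\dots,h_m$, which may be taken nonzero, and use the following notation. Let $E$ be their span, and let $\|\cdot\|$ be the norm on $E$ whose unit ball is $\sum_{i=1}^m[-h_i,h_i]$. Thus
$$|(y,h)|\le\|h\|\sum_{i=1}^m|(y,h_i)|\qquad(y\in\mathbb R^n,\ h\in E).\tag{5}$$
Choose $r_i\in\mathcal L(1)$ with $p(h_i)=p_{r_i}(h_i)$, and put
$$P=\sum_{i=1}^mp(h_i),\qquad G(r)=\sum_{i=1}^mg(r,h_i).$$
In general we set $\kappa=2$ and $H(r)=G(r)+\frac12g(r,h_0)$. In the symmetric case we may set $\kappa=1$ and $H=G$ instead.

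**Proposition 3.** *We have* (a) $\sum_{i=1}^m\|h_i\|\le n$, *and* (b) $g(r,h)\le\kappa H(r)\|h\|$ *for all $r\ge0$ and $h\in E$.*

*Proof.* (a) Choose $y_i$ with $(y_i,h_i)=\|h_i\|$ and $\sum_{j=1}^m|(y_i,h_j)|\le1$. The matrix with entries $(y_i,h_j)$ has rank at most $n$, and its eigenvalues have modulus at most $1$. So its trace is at most $n$.

(b) Let $y\in\partial_r\varphi(\omega,0)$. Since $|s|=2s^+-s$ and $g\ge0$,
$$\sum_{i=1}^m|(y,h_i)|=2\sum_{i=1}^m(y,h_i)^++(y,h_0)\le2G(r)+g(r,h_0).$$
In the symmetric case $|(y,h_i)|\le g(r,h_i)$, so the left side is at most $G(r)$. Now use (5) and maximize over $y$. $\square$

*Remark.* Part (a) is the classical fact that the identity of an $n$-dimensional normed space has $1$-summing norm at most $n$. It is also known as the bound on total sensitivity; compare [9].

**Proposition 4.** *Let $J(\omega,r)$ be a finite linear combination, with nonnegative coefficients, of functions $g(\omega,r,h)$. Put $F(t)=\sup_{e\in\mathcal L(t)}\int J(\omega,e(\omega))$. If $M>0$, then there are $\lambda\ge0$ and a nonnegative $\beta\in L^1(\Omega)$ such that*
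$$J(\omega,r)\le\beta(\omega)+\lambda r\quad\text{for a.a. $\omega$ and all }r\ge0,\qquad\qquad\int\beta+\lambda M\le F(M).$$

*Proof.* The function $F$ is finite by (3), concave and nondecreasing. Let $\lambda\ge0$ be a supergradient of $F$ at $M$. Then
$$\int(J(e)-\lambda e)\le F(M)-\lambda M$$
for every nonnegative $e\in L^1(\Omega)$.

Enumerate the nonnegative rationals as $t_1=0,t_2,\dots$, and put $\beta_k=\max_{j\le k}(J(t_j)-\lambda t_j)\ge0$. Let $\Omega_k\uparrow\Omega$ have finite measure. Take $e$ equal to the first maximizing $t_j$ on $\Omega_k$ and to $0$ elsewhere. This gives $\int_{\Omega_k}\beta_k\le F(M)-\lambda M$. By monotone convergence and the continuity of $J$ in $r$, the function $\beta=\sup_k\beta_k$ has the required properties. $\square$

We can now prove the main theorem.

**Theorem 5.** *If $\varphi$ satisfies* (H), *$x\in\mathbb R^n$ and $\varepsilon,M>0$, then there are $e\in\mathcal L(M\varepsilon)$ and $c\in K(e)$ such that* (2) *holds with*
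$$\Lambda=\max\Big\{\frac{2n}M,\ 1+\frac nM\Big\}.$$
*If $\varphi$ is symmetric at $x$, one may take $c=\int a$ and $\Lambda=\max\{n/M,\ 1+n/(2M)\}$.*

*Proof.* Normalize, and put
$$\theta=\frac{\kappa n}M,\qquad\gamma=\Big(1-\frac\theta2\Big)^+,\qquad\Lambda=\theta+\gamma=\max\Big\{\theta,\ 1+\frac\theta2\Big\}.$$
This is the value of $\Lambda$ in the statement. Note that $\Lambda-1\ge\theta/2$ and $\Lambda+\gamma\ge2$. The function $J=\gamma G+\theta H$ therefore satisfies
$$\Lambda G(r)\le J(r)\le\Lambda G(r)+(\Lambda-1)\,g(r,h_0).\tag{6}$$
Let $F,\lambda,\beta$ be given by Proposition 4. By (6) and Proposition 2 with $\eta=\Lambda-1$, it suffices to show that $P\le F(M)$.

We claim that almost everywhere
$$\sum_{i=1}^mg(r_i,h_i)\le\beta+\frac{\lambda M}n\sum_{i=1}^m\|h_i\|\,r_i.\tag{7}$$
If $\lambda=0$, the left side is at most $G(\max_ir_i)\le J(\max_ir_i)\le\beta$.

Let $\lambda>0$, and fix $\omega$ at which the bound of Proposition 4 holds. Since $\gamma G(0)\le J(0)\le\beta$, continuity gives a number $u\ge0$ with
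$$\lambda u+\gamma G(u)=\beta.$$
By (6), $\Lambda G(u)\le\beta+\lambda u=2\beta-\gamma G(u)$. As $\Lambda+\gamma\ge2$, this yields
$$G(u)\le\beta.\tag{8}$$
For $r>u$, the monotonicity of $G$ gives
$$\theta H(r)=J(r)-\gamma G(r)\le\beta+\lambda r-\gamma G(u)=\lambda(r+u).$$
Hence, by (3) and Proposition 3(b),
$$g(r,h_i)-g(u,h_i)\le\Big(1-\frac ur\Big)g(r,h_i)\le\frac{\kappa\lambda}\theta\,\|h_i\|\,\frac{r^2-u^2}r\le\frac{\lambda M}n\,\|h_i\|\,r.$$
The inequality between the outer terms is trivial for $r\le u$. Take $r=r_i(\omega)$, sum over $i$ and use (8). This proves (7). The number $u$ does not appear in (7), so its measurability is not needed.

Integrating (7) and using $\int r_i\le1$ and Proposition 3(a), we obtain $P\le\int\beta+\lambda M\le F(M)$. $\square$

*Remark.* For $M\ge n$, every $\varepsilon$-subgradient of $\Phi$ at $x$ is thus within distance $\frac nM\operatorname{diam}K(e)$ of $K(e)$, in every norm simultaneously.

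The level sets of a continuous infimal convolution are also given by a union over allocations [13, Theorem 6]. By conjugation, one term of that union suffices in the same sense. For a normal convex integrand $\psi:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, put
$$\Psi(y)=\inf\Big\{\int\psi(\omega,z(\omega)):z\in L^1(\Omega,\mathbb R^n),\ \int z=y\Big\},\qquad\psi_0(\omega)=\inf\psi(\omega,\cdot).$$

**Theorem 6.** *If the conjugate $\psi^*$ satisfies* (H) *and $\varepsilon,M>0$, then there are $e\in\mathcal L(M\varepsilon)$ and a point $c$ of the set*
$$S=\int\{y:\psi(\omega,y)\le\psi_0(\omega)+e(\omega)\}$$
*such that $\{\Psi\le\inf\Psi+\varepsilon\}\subseteq c+\max\{2n/M,\,1+n/M\}\,(S-c)$.*

*Proof.* Take $\varphi=\psi^*$. Then $\Psi=\Phi^*$ by Valadier's formula [15] (see also [13, Proposition 2]). Consequently $\partial_\varepsilon\Phi(0)=\{\Psi\le\inf\Psi+\varepsilon\}$. Likewise $\partial_r\varphi(\omega,0)=\{\psi(\omega,\cdot)\le\psi_0(\omega)+r\}$. Apply Theorem 5 at $x=0$. $\square$

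## 4. Allocations of large mass

In a fixed dimension the excess $n/M$ can be improved by a power of $M$. In this section $n\ge2$ and $\alpha=1/(n-1)$. We need a standard volume estimate.

**Proposition 7.** *If $E$ is a normed space with $1\le\dim E\le n$ and $N\ge1$ is real, then the unit sphere of $E$ can be partitioned into at most $N$ sets of diameter at most $32N^{-\alpha}$.*

*Proof.* Put $\sigma=16N^{-\alpha}$ and $d=\dim E$. If $\sigma\ge2$, one set suffices. Otherwise take a maximal subset of the sphere with mutual distances greater than $\sigma$. The balls of radius $\sigma/2$ about its points are disjoint and lie in the shell $1-\sigma/2\le\|h\|\le1+\sigma/2$. So their number is at most
$$\frac{(1+\sigma/2)^d-(1-\sigma/2)^d}{(\sigma/2)^d}\le2d\Big(1+\frac2\sigma\Big)^{d-1}\le2n\Big(\frac4\sigma\Big)^{n-1}\le\Big(\frac{16}\sigma\Big)^{n-1}=N.$$
The concentric balls of radius $\sigma$ cover the sphere. $\square$

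**Theorem 8.** *If $n\ge2$, $\varphi$ satisfies* (H), *$x\in\mathbb R^n$ and $\varepsilon,M>0$, then there are $e\in\mathcal L(M\varepsilon)$ and $c\in K(e)$ such that* (2) *holds with*
$$\Lambda=1+10^4\,n\,M^{-n/(n-1)}.$$

*Proof.* Normalize, and use the notation of section 3 with $\kappa=2$. Put $\delta=\Lambda-1$, $T=M/3$ and $W=\sup_{e\in\mathcal L(T)}\int H(e)$. We shall find $\bar e\in\mathcal L(2T)$ with
$$P\le\int G(\bar e)+\delta W.\tag{9}$$
This suffices. Indeed, for $e'\in\mathcal L(T)$ the allocation $e=\bar e+e'$ belongs to $\mathcal L(M)$, and
$$\int G(\bar e)+\delta\int H(e')\le(1+\delta)\sum_{i=1}^mp_e(h_i)+\delta\,p_e(h_0).$$
So (4) holds with $\eta=\delta$.

*Step 1: the initial allocation.* Proposition 4 gives $H(r)\le\beta+\lambda r$ with $\int\beta+\lambda T\le W$. If $W=0$, then $H=0$ almost everywhere and $P=0$. So assume $W>0$, and let $e_0=T\beta/W\in\mathcal L(T)$. For $r\ge e_0(\omega)$ we have $H(r)\le2Wr/T$. By Proposition 3(b), with $L=4W/T$,
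$$g(r,h)\le Lr\|h\|\qquad(r\ge e_0(\omega),\ h\in E).\tag{10}$$
Define $e_{k+1}=\max\{e_k,r_j\}$ recursively, where $j\in\{1,\dots,m\}$ is chosen to maximize $\int G(e_{k+1})$. Then $e_k\in\mathcal L(T+k)$, and the numbers $D_k=P-\int G(e_k)$ are nonincreasing.

*Step 2: the gain in one step.* Fix $k$. For $h\in E$ and $1\le j\le m$, let
$$\ell_j(h)=\int_{\{r_j>e_k\}}\big[g(r_j,h)-g(e_k,h)\big]\,d\mu.$$
This function is nonnegative and positively homogeneous. By the definitions of $D_k$ and $e_{k+1}$,
$$D_k\le\sum_{j=1}^m\ell_j(h_j),\qquad\qquad\sum_{i=1}^m\ell_j(h_i)\le D_k-D_{k+1}\quad\text{for each }j.\tag{11}$$

On $\{r_j>e_k\}$ both $g(r_j,\cdot)$ and $g(e_k,\cdot)$ are sublinear and, by (10), at most $Lr_j\|\cdot\|$. So both are $Lr_j$-Lipschitz on $E$. Since $\int r_j\le1$, the function $\ell_j$ is $2L$-Lipschitz and $\ell_j(h)\le L\|h\|$. In particular $D_k\le Ln$, by (11) and Proposition 3(a).

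Put $\nu_i=\|h_i\|$ and $\hat h_i=h_i/\nu_i$, and let $N\ge1$. By Proposition 7, the indices split into at most $N$ classes $Q$ within which $\|\hat h_i-\hat h_j\|\le32N^{-\alpha}$. Write $\nu(Q)=\sum_{i\in Q}\nu_i$. For $j\in Q$, the Lipschitz bound and (11) give
$$\ell_j(\hat h_j)\le\frac1{\nu(Q)}\sum_{i\in Q}\nu_i\,\ell_j(\hat h_i)+64LN^{-\alpha}\le\frac{D_k-D_{k+1}}{\nu(Q)}+64LN^{-\alpha}.$$
Multiply by $\nu_j$ and sum over all $j$. With $A=64Ln$ we obtain
$$D_k\le N(D_k-D_{k+1})+AN^{-\alpha}\qquad\text{for every real }N\ge1.\tag{12}$$

*Step 3: iteration.* As long as $D_k>0$, put $N_k=(2A/D_k)^{n-1}\ge1$. Taking $N=N_k$ in (12) gives
$$D_{k+1}\le\Big(1-\frac1{2N_k}\Big)D_k.$$
If $D_{k+1}>0$, it follows that $N_{k+1}\ge N_k\big(1-\frac1{2N_k}\big)^{-1}\ge N_k+\frac12$. So for $k=\lfloor T\rfloor$, either $D_k\le0$ or $N_k\ge1+k/2\ge T/2$. In both cases, since $\alpha\le1$,
$$D_k\le4AT^{-\alpha}=1024\,n\,T^{-1-\alpha}W\le9216\,n\,M^{-1-\alpha}W\le\delta W.$$
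Thus $\bar e=e_k$ satisfies (9). $\square$

## 5. Ridge integrands

We call $\varphi$ a *ridge integrand* if $\varphi(\omega,x)=f(\omega,(v(\omega),x))$, with $v(\omega)\in\mathbb R^n$ and $f(\omega,\cdot)$ convex on $\mathbb R$. For these integrands no dilation is needed.

**Theorem 9.** *If $\varphi$ is a ridge integrand satisfying* (H), *$x\in\mathbb R^n$ and $\varepsilon>0$, then there are $e\in\mathcal L(2n\varepsilon)$ and $z\in\mathbb R^n$ with*
$$z+\partial_\varepsilon\Phi(x)\subseteq K(e).$$
*If $\varphi$ is also symmetric at $x$, one may take $e\in\mathcal L(n\varepsilon)$ and $z=0$.*

*Proof.* The sets $\partial_r\varphi(\omega,x)$ lie in $\mathbb Rv(\omega)$, and normalization preserves this property. Hence, for fixed $\omega$,
$$g(r,h)=\rho_+(r)\,(v,h)^++\rho_-(r)\,(v,h)^-$$
with $\rho_\pm$ nonnegative and nondecreasing.

Apply Proposition 4 with $M=2n$ and $J(r)=\sum_{i=0}^mg(r,h_i)$. Since $\sum_{i=0}^mh_i=0$, we have
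$$J=s(\rho_++\rho_-),\qquad\text{where}\quad s=\sum_{i=0}^m(v,h_i)^+=\sum_{i=0}^m(v,h_i)^-.$$
By (5), $|(v,h_i)|\le2s\|h_i\|$ for $i\ge1$. Put $\beta_\pm=\sup_{r\ge0}(s\rho_\pm(r)-\lambda r)\ge0$. For $r,r'\ge0$, monotonicity gives
$$s\rho_+(r)+s\rho_-(r')\le J(r+r')\le\beta+\lambda(r+r').$$
Thus $\beta_++\beta_-\le\beta$.

If $i\ge1$ and $\pm(v,h_i)>0$, then
$$g(r,h_i)\le\frac{|(v,h_i)|}s\,(\beta_\pm+\lambda r)\le\frac{|(v,h_i)|}s\,\beta_\pm+2\lambda\|h_i\|\,r.$$
If $(v,h_i)=0$, then $g(r,h_i)=0$. Summing, we get
$$\sum_{i=1}^mg(r_i,h_i)\le\beta+2\lambda\sum_{i=1}^m\|h_i\|\,r_i.$$
Integration gives $P\le\int\beta+2n\lambda\le F(2n)$. This is (4) with $\Lambda=\eta=1$, and Proposition 2 yields the first assertion.

In the symmetric case $\rho_+=\rho_-$. Take $M=n$ and $J=G=s\rho_+$, where now $s=\sum_{i=1}^m|(v,h_i)|$. Then $|(v,h_i)|\le s\|h_i\|$. If $s>0$, this gives
$$g(r,h_i)\le\frac{|(v,h_i)|}s\,\beta+\lambda\|h_i\|\,r,$$
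and if $s=0$ all these terms vanish. Hence $P\le F(n)$, which is (4) with $\Lambda=1$ and $\eta=0$. $\square$

The symmetric case is a change of density theorem.

**Theorem 10.** *Let $f:\Omega\times\mathbb R\to[0,\infty)$ be measurable in $\omega$, even and convex in the second variable, and such that $f(\omega,0)=0$. Let $Y$ be an $n$-dimensional space of measurable functions with $\int f(\omega,\xi(\omega))<\infty$ for all $\xi\in Y$. Then there is a measurable $w\ge0$ with $\int f^*(\omega,w(\omega))\le n$ and*
$$\inf_{t>0}\frac1t\Big(1+\int f(\omega,t\xi(\omega))\Big)\le\int w\,|\xi|\qquad\text{for all }\xi\in Y.$$

*Proof.* Let the coordinates of $v(\cdot)$ be a basis of $Y$. Apply the symmetric case of Theorem 9 to $f(\omega,(v(\omega),x))$, with $x=0$ and $\varepsilon=1$. We obtain $e\in\mathcal L(n)$ with $p\le p_e$. Put
$$w(\omega)=\inf_{t>0}\frac{f(\omega,t)+e(\omega)}t.$$
Then $f^*(\omega,w(\omega))\le e(\omega)$. For $\xi=(v,h)$, the two sides of the asserted inequality are $p(h)$ and $p_e(h)$. $\square$

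*Remark.* The left side is the Orlicz norm of $\xi$. For $f=|t|^q/q$ the result follows from Lewis's theorem [10]. For $f=(|t|-1)^+$ and counting measure it follows from Auerbach's lemma, and $Y=\mathbb R^n$ then shows that the bound $n$ is sharp. For this last $f$, a finite $\Omega$, $x=0$ and integer $\varepsilon$, the symmetric case of Theorem 9 can also be obtained by removing Auerbach bases one after another. This resembles the peeling procedure of Mahabadi and Vuong [11].

## 6. Optimality of the constants

All the examples use counting measure, $x=0$ and $\varepsilon=1$, and are already normalized. We write $u_i$ for the coordinate vectors. If $\partial_1\Phi(0)$ lies in any translate of $\Lambda K(e)$, comparison of widths gives
$$p(h)+p(-h)\le\Lambda\big(p_e(h)+p_e(-h)\big)\qquad\text{for all }h.\tag{13}$$

**Proposition 11.** *There is a ridge integrand on $\mathbb R^n$ for which* (13) *and $e\in\mathcal L(M)$ imply $\Lambda\ge2n/M$. There is a symmetric ridge integrand for which they imply $\Lambda\ge n/M$.*

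*Proof.* Let $\Omega=\{\pm u_1,\dots,\pm u_n\}$ and $\varphi(\omega,x)=((\omega,x)-1)^+$. Then $g(\omega,r,h)=\min\{r,1\}(\omega,h)^+$, so $p(\pm u_i)=1$. For some $i$,
$$p_e(u_i)+p_e(-u_i)\le e(u_i)+e(-u_i)\le M/n.$$
This proves the first assertion. For the second, take $\Omega=\{u_1,\dots,u_n\}$ and $\varphi(\omega,x)=(|(\omega,x)|-1)^+$, and choose $i$ with $e(u_i)\le M/n$. $\square$

In particular, both masses in Theorem 9 are optimal. For general integrands no finite mass removes the dilation when $n\ge2$. The next construction shows this.

**Proposition 12.** *Let $N\ge2M$. Suppose that vectors $h_j,w_j\in\mathbb R^n$ and seminorms $q_j$, $1\le j\le N$, satisfy*
$$(w_j,h_j)=1,\qquad q_j(h_j)=0,\qquad|(w_j,h_i)|\le q_j(h_i)\ \ (i\ne j),\qquad\sum_jq_j(h_i)\le B$$
*for all $i,j$. Then $\Lambda_n^s(M)\ge1+1/(2B+1)$.*

*Proof.* On $\Omega=\{1,\dots,N\}$ consider the even integrand
$$\varphi(j,x)=\max\{q_j(x),\ |(w_j,x)|-1\}.$$
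For $t>0$ we have $\varphi(j,th_i)=tq_j(h_i)$ if $i\ne j$, while $\varphi(i,th_i)=(t-1)^+$. So with $B_i=\sum_jq_j(h_i)$,
$$p_e(h_i)=B_i+\min\{e(i),1\},\qquad p(h_i)=B_i+1.$$
If $e\in\mathcal L(M)$, then $e(i)\le1/2$ for some $i$. By (13), $\Lambda\ge(B_i+1)/(B_i+\frac12)\ge1+1/(2B+1)$. $\square$

**Proposition 13.** (a) *If $2\le k\le n$ and $M\ge\lfloor n/k\rfloor$, then*
$$\Lambda_n^s(M)-1\ge\frac1{18}\Big(\frac{\lfloor n/k\rfloor}M\Big)^{k/(k-1)}.$$
(b) *If $2\le d\le n$ and $n\le M\le\frac12\lfloor n/d\rfloor^d$, then $\Lambda_n^s(M)-1\ge n/(12d^2M)$.*

*Proof.* (a) Put $s=\lfloor n/k\rfloor$ and $N'=\lceil2M/s\rceil\le3M/s$. Choose distinct points $z_1,\dots,z_{N'}$ of the grid $\{1,\dots,\lceil N'^{1/(k-1)}\rceil\}^{k-1}$. In $\mathbb R\times\mathbb R^{k-1}$ let
$$h_j=(1,z_j),\qquad w_j=(1,0),\qquad q_j(t,y)=|y-tz_j|_\infty.$$
Then $q_j(h_j)=0$, and $1\le q_j(h_i)\le N'^{1/(k-1)}$ for $i\ne j$.

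Place copies of this system in $s$ disjoint blocks of coordinates of $\mathbb R^n$, each seminorm depending only on its own block. Proposition 12 applies with $N=sN'$ and $B=(N'-1)N'^{1/(k-1)}$. Finally,
$$2B+1\le2N'^{k/(k-1)}\le18(M/s)^{k/(k-1)}.$$

(b) Put $s=\lfloor n/d\rfloor\ge n/(2d)$ and $D=\lceil2M/s\rceil$. Then $D\le s^{d-1}$ and $D\le3M/s$. Let $j=(j_1,\dots,j_d)$ range over the union of $D$ distinct cosets of the diagonal subgroup of $(\mathbb Z/s\mathbb Z)^d$. There are $sD\ge2M$ such indices, and each residue occurs $D$ times in each position.

Label $ds$ of the coordinates of $\mathbb R^n$ by pairs $(l,t)$ with $1\le l\le d$ and $t\in\mathbb Z/s\mathbb Z$. Set
$$h_j=\sum_{l=1}^du_{(l,j_l)},\qquad w_j=u_{(1,j_1)},\qquad q_j(x)=\max_l\big|x_{(l,j_l)}-x_{(1,j_1)}\big|.$$
Then $q_j(h_i)=1$ if $i$ and $j$ agree in some but not all positions, and $q_j(h_i)=0$ otherwise. Also $(w_j,h_i)=1$ if $i_1=j_1$, and $(w_j,h_i)=0$ otherwise. So Proposition 12 applies with $B=d(D-1)$, and $2B+1\le2dD\le12d^2M/n$. $\square$

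We collect the upper and lower bounds.

**Theorem 14.** (i) *$\Lambda_n(M)=2n/M$ for $0<M\le n$, and $\Lambda_n^s(M)=n/M$ for $0<M\le n/2$.*

(ii) *If $2\le d\le n$ and $n\le M\le\frac12\lfloor n/d\rfloor^d$, then*
$$\frac n{12d^2M}\le\Lambda_n^s(M)-1\le\Lambda_n(M)-1\le\frac nM.$$

(iii) *If $n\ge2$ and $M\ge1$, then*
$$\frac1{18}\,M^{-n/(n-1)}\le\Lambda_n^s(M)-1\le\Lambda_n(M)-1\le10^4\,n\,M^{-n/(n-1)}.$$

*Proof.* Part (i) follows from Theorem 5 and Proposition 11. Part (ii) follows from Theorem 5 and Proposition 13(b). Part (iii) follows from Theorem 8 and Proposition 13(a) with $k=n$. $\square$

*Remark.* (1) Let $M\ge n\ge2$ and $k=1+\lceil\log_2(2M/n)\rceil$. If $k\le n$, Proposition 13(a) gives $\Lambda_n(M)-1\ge n/(144kM)$. Together with Theorem 5 and part (iii), this determines $\Lambda_n(M)-1$ up to a factor $C\min\{n,\log(2M/n)\}$, with $C$ absolute. We have not closed this gap when $M$ grows faster than every power of $n$.

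(2) Even when $\Phi$ is differentiable at $x$, the center $c$ in (2) cannot always be taken to be $\nabla\Phi(x)$. Nor can the translation in Theorem 9 be dropped. On $\mathbb R^3$ take
$$\varphi(j,x)=((w_j,x)-1)^+,\qquad w_j=(1,j,j^2),\qquad1\le j\le N.$$
Then $\nabla\Phi(0)=0$. For $h_i=(1-i^2,2i,-1)$ we have $(w_j,h_i)=1-(i-j)^2$. Hence $p(h_i)=1$ and $p_e(h_i)\le e(i)$. So $\partial_1\Phi(0)\subseteq\Lambda K(e)$ forces $\Lambda\int e\ge N$, and $N$ is arbitrary. A similar configuration is used as an obstruction to sparsification in [6, Section 1.3].

Finally, the dependence on the dimension rules out an extension to the Banach space setting of [13].

**Proposition 15.** *If $X$ is an infinite-dimensional Banach space, then there is an even convex integrand $\varphi:\mathbb N\times X\to\mathbb R$ with $0\le\varphi(i,x)\le2^{-i}\|x\|_X$ such that no translate of $\Lambda K(e)$ contains $\partial_1\Phi(0)$, for any $\Lambda>0$ and any summable $e\ge0$.*

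*Proof.* Choose a biorthogonal sequence $(x_i,x_i^*)$ with $\|x_i^*\|\le2^{-i}$, and put $\varphi(i,x)=(|x_i^*(x)|-1)^+$. Then $\pm x_i^*\in\partial_1\Phi(0)$. Every element of $K(e)$ has the form $\sum_jt_jx_j^*$ with $|t_j|\le\min\{e(j),1\}$. Comparing widths in the direction $x_i$ gives $\Lambda e(i)\ge1$ for every $i$, which is impossible. $\square$

## References

1. R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl. **12** (1965), 1–12.
2. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.
3. R. Correa, A. Hantoute and P. Pérez-Aros, *Qualification conditions-free characterizations of the $\varepsilon$-subdifferential of convex integral functions*, arXiv:1804.00621.
4. J.-B. Hiriart-Urruty, *Thèse d'État*, Chapter IV, Clermont-Ferrand, 1977.
5. A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford, *Sparsifying sums of norms*, arXiv:2305.09049.
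6. ———, *Sparsifying generalized linear models*, arXiv:2311.18145.
7. J. Komlós, *A generalization of a problem of Steinhaus*, Acta Math. Acad. Sci. Hungar. **18** (1967), 217–229.
8. E. Kosov and S. Tikhonov, *Sampling discretization in Orlicz spaces*, arXiv:2406.03444.
9. M. Langberg and L. J. Schulman, *Universal $\varepsilon$-approximators for integrals*, Proc. 21st ACM–SIAM Symposium on Discrete Algorithms, 2010, 598–607.
10. D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. **63** (1978), 207–212.
11. S. Mahabadi and T.-D. Vuong, *Composable coresets for constrained determinant maximization and beyond*, Proceedings of AISTATS.
12. N. S. Manoj and M. Ovsiankin, *The change-of-measure method, block Lewis weights, and approximating matrix block norms*, arXiv:2311.10013.
13. N. S. Papageorgiou, *Convex integral functionals*, Trans. Amer. Math. Soc. **349** (1997), 1421–1436.
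14. A. Pietsch, *Absolut $p$-summierende Abbildungen in normierten Räumen*, Studia Math. **28** (1967), 333–353.
15. M. Valadier, *Intégration de convexes fermés notamment d'épigraphes. Inf-convolution continue*, RAIRO **4** (1970), 57–73.
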